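# A nearly optimal convergence theorem for the fourth-order super-Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a Newton-Kantorovich theorem for the fourth-order super-Halley method in Banach spaces that requires only a Lipschitz second derivative. Its criterion is weaker than that of Zheng (2016). Scale the problem so that the cubic majorant has its minimum at $1$. Let $N>0$ be the affine invariant Lipschitz constant of $F''$, and let $\beta$ be the largest length of the first Newton step for which the majorant has a positive zero. The corresponding threshold $\eta^*$ for convergence in all Banach spaces satisfies
$$e^{-C/N}\le\beta-\eta^*\le e^{-1/(8N)},$$
where $C$ is an absolute constant. The lower bound comes from smooth maps on finite-dimensional $\ell_1$ spaces. The order of convergence is at least three. If $F'''$ is also Lipschitz, with constant $L>0$, the order is at least four and the gap is at most $2^{-4/(3L)}$, whereas the earlier criterion leaves a gap of order $L$ as $L\to0$.

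**MSC:** 65J15; 65H10; 47J25

**Keywords:** nonlinear equations in Banach spaces; super-Halley method; semilocal convergence; Newton-Kantorovich theorem; sharp criterion

## 1 Introduction

Let $X,Y$ be Banach spaces, $\Omega\subset X$ an open convex set, and $F:\Omega\to Y$ a twice Fréchet differentiable operator. We consider the equation
$$F(x)=0.\tag{1}$$

Under a Lipschitz condition on $F''$, cubic majorants give semilocal theorems for Newton's method [1] and Halley's method [2]. The latter result is extended to general majorants in [3]. The third-order super-Halley method is studied in [4].

Kou *et al.* [5] obtained a fourth-order variant of the super-Halley method by shifting the point at which $F''$ is evaluated. With $\Gamma_n=F'(x_n)^{-1}$, it reads
$$\begin{aligned}&y_n=x_n-\Gamma_nF(x_n),\qquad u_n=x_n+\tfrac13(y_n-x_n),\qquad K_n=\Gamma_nF''(u_n)\Gamma_nF(x_n),\\&x_{n+1}=y_n+\tfrac12K_n(I-K_n)^{-1}(y_n-x_n).\end{aligned}\tag{2}$$
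Its semilocal convergence was analysed by recurrence relations in [6] and by majorizing functions in [7, 8], in each case with hypotheses on $F'''$. The closest work is that of Zheng [8], who assumes, for $x,y\in\Omega$,

(C1) $\|\Gamma_0F(x_0)\|\le\eta$,

(C2) $\|\Gamma_0F''(x_0)\|\le\gamma$,

(C3) $\|\Gamma_0F'''(x)\|\le N$,

(C4) $\|\Gamma_0[F'''(x)-F'''(y)]\|\le L\|x-y\|$.

Put
$$g_K(t)=\frac K6t^3+\frac\gamma2t^2-t+\eta,\qquad\alpha_K=\frac2{\gamma+\sqrt{\gamma^2+2K}},\qquad\beta_K=\alpha_K-\frac\gamma2\alpha_K^2-\frac K6\alpha_K^3.$$
Then $g_K'(\alpha_K)=0$ and $g_K(\alpha_K)=\eta-\beta_K$. The convergence assertion of [8] is the following.

**Theorem 1** ([8]) *Suppose that (C1)-(C4) hold, that $K\ge N+5L/(12N\eta+36\gamma)$, and that $\eta<\beta_K$. Let $r$ be the least positive zero of $g_K$, and suppose $\overline{B(x_0,r)}\subset\Omega$. Then the iterates (2) are well defined, stay in this ball, and converge to a solution of (1) that is unique in $B(x_0,\alpha_K)$.*

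This theorem says nothing about $F(x)=\frac13|x|^3-x+\frac12$ with $x_0=0$, since $F'''(0)$ does not exist. For smooth $F$, its threshold $\beta_K$ falls short of $\beta_N$ by an amount of order $L$ when $L$ is small. No criterion can go beyond $\beta_N$, as $F=g_N$ shows. It is therefore natural to ask whether (C4) can be dropped and $K$ replaced by $N$.

We show that (C4) can be dropped, and that the threshold can be brought exponentially close to $\beta_N$ (Theorem 2). We also show that $\beta_N$ itself cannot be reached when $N>0$ and $L$ is unrestricted (Theorem 3). In that case the two results determine the logarithm of the gap up to a constant factor for small $N\alpha_N^2$.

Section 2 contains the lemmas, Section 3 the main theorems, and Section 4 two examples. Conclusions are given in Section 5.

## 2 Analysis of convergence

We assume that $\Gamma_0$ exists, that (C1) and (C2) hold with $\eta>0$, and that

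(C5) $\|\Gamma_0[F''(x)-F''(y)]\|\le N\|x-y\|$ for $x,y\in\Omega$,

where $\gamma+N>0$. Condition (C5) follows from (C3). Condition (C4) is optional, and we put $L=\infty$ when it is not assumed. Write $g=g_N$, $\alpha=\alpha_N$, $\beta=\beta_N$, and
$$\psi(t)=\min\Big\{\frac8{81}Nt^3,\ \frac1{72}Lt^4\Big\},\qquad\kappa=\frac{\psi(\alpha)}\alpha\le\frac{16}{81}.\tag{3}$$
If $\eta<\beta$, then $g$ has two positive zeros $r_1<\alpha<r_2$. The method is affine invariant, so in the lemmas and proofs we replace $F$ by $\Gamma_0F$ and take $F'(x_0)=I$.

**Lemma 1** *If $x\in\Omega$ and $\|x-x_0\|\le t<\alpha$, then*
$$\|F''(x)\|\le g''(t),\qquad\|F'(x)-I\|\le1+g'(t),\qquad\|F'(x)^{-1}\|\le-1/g'(t).$$
*If $\eta<\beta$, then $F$ has at most one zero in $\Omega\cap B(x_0,r_2)$, and such a zero lies in $\overline{B(x_0,r_1)}$.*

*Proof* The inequalities follow from (C2), (C5), integration and the Banach lemma. If $F(x)=0$, Taylor's formula at $x_0$ gives $g(\|x-x_0\|)\ge0$. Hence $\|x-x_0\|\notin(r_1,r_2)$. On $\Omega\cap\overline{B(x_0,r_1)}$, the map $x\mapsto x-F(x)$ has Lipschitz constant $1+g'(r_1)<1$, which gives uniqueness. □

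Denote one step of (2) by $x\mapsto y\mapsto x^+$. Put $u=x+\frac13(y-x)$ and $A=F'(x)+F''(u)(y-x)$. The step is defined when $F'(x)$ and $A$ are invertible, and then
$$A(x^+-y)=-\tfrac12F''(u)(y-x)^2.\tag{4}$$

**Lemma 2** *For $x,x+h\in\Omega$, let*
$$Q(x,h)=2\int_0^1(1-\theta)F''(x+\theta h)\,d\theta-F''(x+h/3).$$
*Then $\frac12\|Q(x,h)\|\,\|h\|^2\le\psi(\|h\|)$. Moreover, if $x^+\in\Omega$ and $w=x^+-x$, then*
$$F(x^+)=\tfrac12F''(u)(x^+-y)^2+\tfrac12\big[F''(x+w/3)-F''(u)\big]w^2+\tfrac12Q(x,w)w^2.\tag{5}$$

*Proof* The probability density $2(1-\theta)$ on $[0,1]$ has mean $1/3$, mean absolute deviation $16/81$ and variance $1/18$. Expanding $F''$ about $x+h/3$, we obtain $\|Q\|\le\frac{16}{81}N\|h\|$ and $\|Q\|\le\frac1{36}L\|h\|^2$. By (4),
$$F(x)+F'(x)w=\tfrac12F''(u)(x^+-y)^2-\tfrac12F''(u)w^2.$$
Taylor's formula now gives (5). □

Let $f=g+c$, where $c$ is a constant. One step of (2) for $f$ is
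$$d=-\frac{f(t)}{g'(t)},\quad s=t+d,\quad b=g''\Big(t+\frac d3\Big),\quad m=-g'(t)-bd,\quad e=\frac{bd^2}{2m},\quad t^+=s+e.\tag{6}$$

**Lemma 3** *Let $0\le t\le r\le\alpha$, $t<\alpha$ and $f(t)\ge0\ge f(r)$. Then $t^+\le r$, $t^+<\alpha$, $0\le e\le d/2$, and*
$$m=-g'(s)+\frac N6d^2\ge-\frac12g'(t),\qquad f(s)=me,\qquad f(t^+)=\frac12be^2+\frac N6e(d+e)^2.$$

*Proof* The formulas for $m$ and $f(s)$ are Taylor expansions. The formula for $f(t^+)$ is (5) with $Q=0$.

We may assume $f(t)>0$. Let $z\in(t,r]$ be the zero of $f$. Strict convexity gives $s<z$. Since $e\le-f(s)/g'(s)$, it also gives $t^+<z$. As $z-t\ge d$, we have
$$0=f(z)\ge f(t)+g'(t)(z-t)+\tfrac12b(z-t)^2.$$
Hence $g'(t)^2\ge2bf(t)$, that is, $bd\le-\frac12g'(t)$. This gives the bounds for $m$ and $e$. □

We shall compare (2) with Ostrowski's method [9], in the divided-difference form used for systems in [10]. Put
$$D(p,q)=\int_0^1(2\theta-1)F''\big(p+\theta(q-p)\big)\,d\theta\,(q-p).$$
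Pairing $\theta$ with $1-\theta$ shows that the integral has norm at most $\frac N6\|q-p\|$. Ostrowski's step is
$$q=p-F'(p)^{-1}F(p),\qquad p^+=q-\big[F'(q)-D(p,q)\big]^{-1}F(q).\tag{7}$$
The next lemma shows that it preserves sets of the kind used by Ferreira and Svaiter [11] for Newton's method.

**Lemma 4** *In the setting of Lemma 3, let $\overline{B(x_0,r)}\subset\Omega$, $\|p-x_0\|\le t$ and $\|F(p)\|\le f(t)$. Then (7) is defined, and*
$$\|q-p\|\le d,\qquad\|p^+-q\|\le e,\qquad\|F(p^+)\|\le f(t^+).$$

*Proof* Lemma 1 and Taylor's formula give $\|q-p\|\le d$ and $\|F(q)\|\le f(s)$. The operator
$$F'(q)-D(p,q)=F'(p)+2\int_0^1(1-\theta)F''\big(p+\theta(q-p)\big)\,d\theta\,(q-p)$$
lies within $1+g'(t)+bd=1-m$ of $I$. Hence $h=p^+-q$ satisfies $\|h\|\le f(s)/m=e$. Since $F(q)+F'(q)h=D(p,q)h$ and $f(s)+g'(s)e=\frac N6d^2e$, we obtain
$$\|F(p^+)\|\le\frac N6d^2e+e^2\int_0^1(1-\theta)g''(s+\theta e)\,d\theta=f(t^+).\qquad\square$$

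For the rest of this section assume $\overline{B(x_0,\alpha)}\subset\Omega$ and $\alpha=1$. The latter is achieved by passing to $\alpha^{-1}F(x_0+\alpha x)$, which replaces $(\eta,\gamma,N,L)$ by $(\eta/\alpha,\gamma\alpha,N\alpha^2,L\alpha^3)$ and preserves $\kappa$. Now $\gamma+N/2=1$. Put
$$M=\gamma+N\in[1,2],\qquad\nu=N/M\le1,\qquad G=g+\beta-\eta.$$
For $0\le a\le1$ we have $\psi(a)\le\kappa a^3$ and
$$G(1-a)=\frac M2a^2\Big(1-\frac{\nu a}3\Big),\quad-g'(1-a)=Ma\Big(1-\frac{\nu a}2\Big),\quad g''(1-a)=M(1-\nu a).\tag{8}$$
Apply (6) to $f=G$, and write $a=1-t$, $a'=1-s$, $a^+=1-t^+$.

**Lemma 5** *For $0<a\le1$,*
$$a'=\mathcal N(a):=\frac a2\cdot\frac{1-2\nu a/3}{1-\nu a/2}\in\Big[\frac a3,\frac a2\Big],\qquad\frac{a'}2\le a^+\le\frac a4.$$
*If $a\le1/4$, then $a\le2.1a'$.*

*Proof* The assertions about $a'$ follow from (8). Lemma 3 and (8) give
$$a^+-\frac{a'}2=\frac{Naa'}{12m}(d-a'),\qquad\text{while}\qquad\frac a4-\frac{a'}2=\frac14(d-a').$$
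It remains to note that $d\ge a'$ and $m\ge Ma'/2$. □

**Lemma 6** *Let $0<a\le1$ and $0\le\rho\le1/3$. Suppose that $\|p-x_0\|\le1-a$, $\|x-p\|\le\rho a$ and $\|h\|\le a-\mathcal N(a)$. Put*
$$J(p,x,h)=F(x)+F'(x)(p+h-x)-F(p)-F'(p)h.$$
*Then*
$$\|F'(x)^{-1}J(p,x,h)\|\le\frac\rho{1-2\rho}\,\mathcal N(a).$$

*Proof* Let $\xi=x-p$ and $\bar a=(1-\rho)a\ge2a/3$. We have $J=\int_0^1F''(p+\theta\xi)(\xi,h-\theta\xi)\,d\theta$. Since $a/2\le a-\mathcal N(a)$,
$$\|J\|\le g''(1-\bar a)\,\rho a\,(1+\rho)\big(a-\mathcal N(a)\big).$$
By (8),
$$\frac{g''(1-\bar a)}{-g'(1-\bar a)}=\frac1{\bar a}\cdot\frac{1-\nu\bar a}{1-\nu\bar a/2}\le\frac1{\bar a}\cdot\frac{1-2\nu a/3}{1-\nu a/3}=\frac1{\bar a}\cdot\frac{\mathcal N(a)}{a-\mathcal N(a)}.$$
Now use Lemma 1 and $(1+\rho)/(1-\rho)\le1/(1-2\rho)$. □

Thus a small relative perturbation is not amplified to first order. This is the source of the exponential term in Theorem 2.

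**Lemma 7** *Let $\kappa\le1/100$, and let $p\mapsto q\mapsto p^+$ be as in Lemma 4, with $f=G$, $r=1$ and $t=1-a$.*

(I) *If $a=1$, so that $p=x_0$, then $x_1$ is defined and $\|x_1-p^+\|\le6\kappa a^+$.*

(II) *If $a\le1/4$ and $\|x-p\|\le\rho a$ with $\rho\le1/12$, then the step from $x$ is defined and $\|y-x\|\le0.71a$. With $\rho''=\rho/(1-4\rho)$,*
$$\|x^+-p^+\|\le\big[\rho''+2a(\rho''+4\kappa)\big]a^+.$$

*Proof* Put $\ell=\|y-x\|$, $h=p^+-q$ and
$$E=D(x,y)+Q(x,y-x)(y-x),\qquad v=-\tfrac12Q(x,y-x)(y-x)^2.$$
Then $A=F'(y)-E$, and (4) reads $A(x^+-y)=-F(y)-v$. Consequently
$$F'(x)(y-q)=-J(p,x,q-p),\tag{9}$$
$$A(x^+-p^+)=-J(q,y,h)+\big[E-D(p,q)\big]h-E(y-q)-v.\tag{10}$$
For $\ell\le1$, Lemma 2 gives $\|E-D(x,y)\|\le2\kappa\ell^2$ and $\|v\|\le\kappa\ell^3$.

(I) Here $y=q$ and $\|A-I\|\le bd\le1/2$. Lemma 5 gives $d\le2/3$, $d+2e\le1$ and $a^+\ge1/6$. By (10),
$$\|x_1-p^+\|\le2\kappa d^2(2e+d)\le6\kappa a^+.$$

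(II) By (9) and Lemma 6, $\|y-q\|\le\rho'a'$, where $\rho'=\rho/(1-2\rho)\le1/10$. By Lemma 5,
$$a'\le\tfrac18,\qquad d\le1.1a',\qquad\|h\|\le a'/2\le a^+,\qquad\|x-p\|+\|y-q\|\le3.1\rho'a'.$$
Hence $\ell\le1.41a'\le0.71a$, $\ell^2\le2a'^2$ and $\ell^3\le3a'^3$. Lemma 1 and (8) give
$$\|F'(y)^{-1}\|\le\frac{1.2}{Ma'},\qquad\|F'(y)^{-1}\|\,\|E\|\le1.2\Big(\frac13+4\kappa\Big)a'\le\frac{a'}2.$$
So $A$ is invertible. Changing first the final factor in $D$ and then its integrand, we find
$$\|D(x,y)-D(p,q)\|\le N\Big(\frac\ell6+\frac d4\Big)\big(\|x-p\|+\|y-q\|\big)\le1.6M\rho'a'^2.$$
Multiply (10) by $F'(y)^{-1}$ and apply Lemma 6 at $q$. Since $\rho'/(1-2\rho')=\rho''$ and $\mathcal N(a')\le a'/2\le a^+$,
$$\begin{aligned}\Big(1-\frac{a'}2\Big)\|x^+-p^+\|&\le\rho''a^++1.2(1.6\rho'+4\kappa)a'a^++\tfrac12\rho'a'^2+3.6\kappa a'^2\\&\le\big[\rho''+3a'(\rho''+4\kappa)\big]a^+.\end{aligned}$$
As $a'\le1/8$, this implies $\|x^+-p^+\|\le[\rho''+4a'(\rho''+4\kappa)]a^+$. Finally, $4a'\le2a$. □

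## 3 Newton-Kantorovich convergence theorem

Define a majorizing sequence by $t_0=0$, letting $t_{n+1}$ be the result of the step (6) from $t_n$ for
$$f_n=g+\sum_{k<n}\psi(t_{k+1}-t_k).\tag{11}$$

**Theorem 2** *Assume (C1), (C2), (C5) and $\eta<\beta$. Let $\psi$ and $\kappa$ be given by (3), with $L=\infty$ unless (C4) is assumed. Suppose that one of the following holds:*

(a) *$g(r)+\psi(r)\le0$ and $\overline{B(x_0,r)}\subset\Omega$ for some $r\in(0,\alpha]$;*

(b) *$\kappa>0$, $\overline{B(x_0,\alpha)}\subset\Omega$, and*
$$\eta\le\beta-\alpha\,2^{\,16-1/(18\kappa)}.\tag{12}$$

*Then the iterates (2) are well defined and stay in the respective ball. They converge to a solution $x^*\in\overline{B(x_0,r_1)}$ of (1), which is unique in $\Omega\cap B(x_0,r_2)$. The Q-order is at least three, and at least four if $L<\infty$.*

*In case (a), $t_n$ increases to a limit $t^*\le r$, and*
$$\|x_n-x^*\|\le t^*-t_n.\tag{13}$$
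*If also $r<\alpha$ and $L<\infty$, then $t_{n+2}-t_{n+1}=O\big((t_{n+1}-t_n)^4\big)$.*

*Proof* **Case (a).** We prove by induction that
$$t_n\le r,\qquad t_n<\alpha,\qquad\|x_n-x_0\|\le t_n,\qquad\|F(x_n)\|\le f_n(t_n).$$
This holds for $n=0$. Assume it for $n$. Since $\psi(t)/t$ is nondecreasing, the sum in (11) is at most $\psi(t_n)\le\psi(r)$. Thus $f_n(r)\le0$, and Lemma 3 applies to $f_n$.

By Lemma 1, $\|y_n-x_n\|\le d$, $\|F''(u_n)\|\le b$ and $\|A-I\|\le1-m$. So $x_{n+1}$ is defined, and (4) gives $\|x_{n+1}-y_n\|\le e$. By Lemma 2,
$$\|F(x_{n+1})\|\le\frac12be^2+\frac N6e(d+e)^2+\psi(d+e)=f_{n+1}(t_{n+1}).\tag{14}$$
This completes the induction.

We have shown that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. Hence $x_n$ converges to a point $x^*$ satisfying (13). Since $f_n(t_n)\le t_{n+1}-t_n\to0$, we have $F(x^*)=0$. If $r<\alpha$, then $m\ge-g'(r)>0$ and $e=O(d^2)$. The equality in (14) then gives the last assertion.

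**Case (b).** Take $\alpha=1$ and put $\sigma=\beta-\eta<1$. By (12), $\kappa<1/288$.

Let $p_k$ be the sequence (7) with $p_0=x_0$, and let $1-a_k$ be the sequence (6) for $G$ with $a_0=1$. Lemmas 4 and 5 show that $a_k\le4^{-k}$, and that $p_k$ converges to a zero $x^*$ of $F$ with $\|p_k-x^*\|\le a_k$. By Lemma 1, $\|x^*-x_0\|\le r_1$.

Let $n$ be the least integer with $4^n\ge4/\sqrt\sigma$. Then $n\ge2$, and (12) gives
$$4(n-1)<4+\log_2\frac1\sigma\le\frac1{18\kappa}-12.$$
Define $R_1=10\kappa$ and $R_{k+1}=(1+2\cdot4^{-k})R_k/(1-4R_k)$. We have $\prod_{k\ge1}(1+2\cdot4^{-k})\le\frac32e^{1/6}<1.8$. Taking reciprocals in the recurrence therefore gives
$$\frac1{R_k}\ge\frac1{18\kappa}-4(k-1)\ge12\qquad(1\le k\le n).$$
By Lemma 7 and induction, $x_1,\dots,x_n$ are defined and
$$\|x_k-p_k\|\le(R_k-4\kappa)a_k\le a_k/12.$$
In particular these iterates lie in $B(x_0,1)$.

Put $a=a_n\le1/16$. From $\sigma=G(r_1)\le(1-r_1)^2$ we get $1-r_1\ge4a$. Hence
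$$\|x_n-x_0\|\le r_1+\tfrac{13}{12}a\le1-2a.$$
By Lemma 1, (8) and Lemma 7(II), conditions (C1), (C2) and (C5) hold at the new initial point $x_n$ with constants
$$\tilde\eta=0.71a,\qquad\tilde\gamma=\frac1{2a},\qquad\tilde N=\frac1a.$$
Take $\tilde L=\infty$. The corresponding functions satisfy $\tilde g'(a)<0$ and
$$\tilde g(a)+\tilde\psi(a)=-0.04a+\frac{43}{162}a^2<0.$$
So case (a) applies at $x_n$ with $r=a$. The remaining iterates stay in $\overline{B(x_n,a)}\subset B(x_0,1)$ and converge to a zero of $F$.

In both cases, Lemma 1 gives the location and uniqueness of the limit, and the invertibility of $F'(x^*)$. Put $\epsilon_n=\|x_n-x^*\|$. For large $n$, $\|F(x_n)\|$ is comparable with $\epsilon_n$. Also $\|y_n-x_n\|=O(\epsilon_n)$ and $\|x_{n+1}-y_n\|=O(\epsilon_n^2)$. Lemma 2 now gives $\epsilon_{n+1}=O(\epsilon_n^4+\psi(\epsilon_n))$, which proves the orders. □

**Remark 1** The hypotheses of Theorem 1 imply (a), with the same $r$. Indeed, $\eta\le r<\alpha_K\le\alpha$, so $12N\eta+36\gamma\le36(\gamma+Nr/2)\le36/r$. Therefore
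$$-g(r)=\frac{K-N}6r^3\ge\frac{5L}{216}r^4\ge\psi(r).$$
The uniqueness radius increases from $\alpha_K$ to $r_2$. Without (C4), condition (a) holds at the least positive zero of $g_K$ for $K=43N/27$, provided that this zero exists and the corresponding ball lies in $\Omega$.

**Remark 2** Estimate (13) replaces the error bound in [8], which compares the iterates with those for $g_K$ and is not correct as stated. Take $F(x)=\eta-x+\frac12x^2+x^4$ on $(-2\eta,2\eta)$, with $x_0=0$, $\gamma=1$, $N=48\eta$, $L=24$ and the least admissible $K$. As $\eta\to0$, formula (5) shows that the error of $x_1$ is asymptotic to $\frac{33}{72}\eta^4$. The error of the first iterate for $g_K$ is asymptotic to $\frac{29}{72}\eta^4$.

We next show that the exponential term cannot be removed. The construction was suggested by the work of Esparza, Kiefer and Luttenberger [12, 13] on positive systems, where successive Newton iterates collect derivation trees of successive dimensions. Our system has one block of variables for each half-step of (2).

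**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\gamma\ge0$, $N>0$ and*
$$\beta-\alpha e^{-C/(N\alpha^2)}\le\eta\le\beta.$$
*Then there are a finite-dimensional $\ell_1$ space $X$ and a $C^\infty$ map $F:X\to X$ that satisfies (C1)-(C4) at $x_0=0$, for some finite $L$, and for which the iteration (2) breaks down: some $F'(x_j)$ or $I-K_j$ is singular.*

*Proof* Take $\alpha=1$, so that $N\le2$. The constants implied by $O(\cdot)$ and $\asymp$ are absolute. Let $n=\lceil C_1/N\rceil$, where the absolute constant $C_1$ is chosen in Step 4. We take $C$ so large that $\sigma=\beta-\eta\le27^{-n}/6$. In particular $\eta>1/3$.

**Step 1. Scalar data.** Let $\tau_0=0,\tau_1,\tau_2,\dots$ be the successive points $t,s,t^+,\dots$ of (6) for $f=g$. Put $\mu_k=\tau_k-\tau_{k-1}$ and $\delta_k=1-\tau_k$. By Lemma 3,
$$\mu_{k+1}=\frac{g(\tau_k)}{-g'(\tau_k)}\quad(k\text{ even}),\qquad\mu_{k+1}=\frac{g(\tau_k)}{-g'(\tau_k)+N\mu_k^2/6}\quad(k\text{ odd}).$$
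Since $g\le G$, we have $\delta_{k+1}\ge\mathcal N(\delta_k)\ge\delta_k/3$. Hence $\mu_k\le2\delta_k$, and $\sigma\le\delta_k^3/6$ for $k\le n$. By (8), $\mu_{k+1}\ge\delta_k/12$ and $\mu_{k+1}=\delta_k/2+O(\delta_k^2)$. Thus
$$\mu_k\asymp\delta_k\asymp\delta_{k-1},\qquad\delta_k=\mu_k+O(\mu_k^2)\qquad(1\le k\le n).\tag{15}$$

For even $k\le n$, write $d=\mu_{k-1}$ and $e=\mu_k$. Choose $\chi_k\in C^\infty(\mathbb R)$ vanishing on $(-\infty,d/3]$, with $\chi_k'''$ compactly supported, such that
$$0\le\chi_k'''\le0.9,\qquad6\chi_k(d+e)=de^2+e(d+e)^2.\tag{16}$$
This is possible because $\lambda^3+3\lambda^2+\lambda\le\frac78(\lambda+\frac23)^3$ for $\lambda=e/d\in[0,\frac12]$.

Fix a nonzero smooth function $\phi_0$ with values in $[0,1]$ and support in $[0.3,1/3]$. Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi'''(t)=\varepsilon_0\phi_0(t/\eta)$. Here $\varepsilon_0\in(0,0.1]$ is a small absolute constant, fixed in Step 4.

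**Step 2. The operator.** Let $X=\mathbb R^{3n}$ with the $\ell_1$ norm, divided into $n$ blocks of three coordinates. In block $k$, let $U_k$ be the sum of all three coordinates, $V_k$ the sum of the last two, and $W_k$ the last one. Put $S_k=U_1+\dots+U_k$ and $\varphi(t)=g(t)+t$. Define $P_0=0$ and
$$P_k=\begin{cases}\varphi(S_{k-1})+\varphi'(S_{k-1})U_k,&k\text{ odd},\\\varphi(S_k)-\frac12\varphi''(S_{k-2})U_k^2-N\chi_k(U_{k-1}+U_k),&k\text{ even}.\end{cases}$$
By Lemma 3 and (16), $P_k=\tau_k$ whenever $U_j=\mu_j$ for all $j\le k$. For $Z\in\{U,V,W\}$ and $k\ge2$, put
$$H_k(Z)=\varphi'(S_{k-2})Z_k+\varphi''(S_{k-2})\big[U_kU_{k-1}-(U_k-Z_k)(U_{k-1}-Z_{k-1})\big].$$
Let $c_k=\frac12$ for $4\le k\le n_1$ and $c_k=0$ otherwise. The integer $n_1$ and a parameter $\varepsilon\in[0,1]$ are chosen in Step 4. We set $F(x)=x-\Phi(x)$, where
$$U_k\circ\Phi=P_k-P_{k-1},\qquad V_1\circ\Phi=W_1\circ\Phi=W_2\circ\Phi=0,\qquad V_2\circ\Phi=N\phi(U_1),$$
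and, for $k\ge3$,
$$V_k\circ\Phi=H_k(V)+c_k\varphi''(U_1)V_{k-1}^2,\qquad W_k\circ\Phi=H_k(W)+\varepsilon c_k\varphi''(U_1)V_{k-1}^2.$$

Call a function on $X$ *positive* if its gradient vanishes at $0$, its value and second partial derivatives at $0$ are nonnegative, and its third partial derivatives are nonnegative everywhere. For $k\ge2$ we have $P_k-P_{k-1}=H_k(U)+T_k$, where
$$T_k=\begin{cases}\frac12\varphi''(S_{k-2})U_{k-1}^2+\frac N6(U_{k-1}+U_k)^3-N\chi_k(U_{k-1}+U_k),&k\text{ even},\\\frac12\varphi''(S_{k-3})U_{k-1}^2+\frac N2U_{k-1}^2U_k+N\chi_{k-1}(U_{k-2}+U_{k-1}),&k\text{ odd}.\end{cases}$$
The functions $H_k(W)$, $H_k(V)-H_k(W)$ and $H_k(U)-H_k(V)$ are positive. So are $T_2-N\phi(U_1)$ and $T_k-c_k\varphi''(U_1)V_{k-1}^2$ for $k\ge3$. Hence every coordinate of $\Phi$ is positive.

The sum of these coordinates is $P_n$, and $\varphi(S_n)-P_n$ is positive too. The norm of a multilinear map on $\ell_1$ is its largest norm on basis vectors. It follows that
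$$F'(0)=I,\qquad\|F(0)\|=\eta,\qquad\|F''(0)\|\le\gamma,\qquad\|F'''(x)\|\le N.$$
The fourth derivative is bounded, so (C4) holds with a finite $L$.

**Step 3. The iterates.** For $k\ge3$, put
$$B_k=\varphi''(\tau_{k-2}),\qquad A_k=c_k\varphi''(\eta),\qquad m_k=-g'(\tau_{k-1})+\frac N2\mu_{k-1}^2.$$
Set $v_1=v_1^*=w_1=w_1^*=w_2=w_2^*=0$, $v_2=\frac N2\phi''(\eta/3)\eta^2$ and $v_2^*=N\phi(\eta)$. As long as the leading factors are nonzero, define
$$\begin{aligned}(m_k+B_kv_{k-1})v_k&=B_k\mu_kv_{k-1}+A_kv_{k-1}(2v_{k-1}^*-v_{k-1}),\\(m_k+B_kw_{k-1})w_k&=B_k\mu_kw_{k-1}+\varepsilon A_kv_{k-1}(2v_{k-1}^*-v_{k-1}),\end{aligned}\tag{17}$$
$$\begin{aligned}(m_k+B_kv_{k-1}^*)v_k^*&=B_k\mu_kv_{k-1}^*+A_k(v_{k-1}^*)^2,\\(m_k+B_kw_{k-1}^*)w_k^*&=B_k\mu_kw_{k-1}^*+\varepsilon A_k(v_{k-1}^*)^2.\end{aligned}\tag{18}$$
Let $z_k\in X$ be given by
$$(U_j,V_j,W_j)(z_k)=\begin{cases}(\mu_j,v_j^*,w_j^*),&j<k,\\(\mu_k,v_k,w_k),&j=k,\\(0,0,0),&j>k.\end{cases}$$
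We claim that $x_0,y_0,x_1,y_1,\dots$ coincide with $z_0,z_1,z_2,z_3,\dots$ as long as both sequences are defined.

For a function $f$ on $X$, write $h_k=z_k-z_{k-1}$ and
$$\mathcal L_kf=\begin{cases}f(z_{k-1})+f'(z_{k-1})h_k,&k\text{ odd},\\f(z_{k-2})+f'(z_{k-2})(h_{k-1}+h_k)+f''\big(z_{k-2}+\frac13h_{k-1}\big)\big(h_{k-1},\frac12h_{k-1}+h_k\big),&k\text{ even}.\end{cases}$$
By (4), it suffices to verify $z_k=\mathcal L_k\Phi$. The value $\mathcal L_kf$ depends only on the restriction of $f$ to the affine span of the points involved. If this restriction is quadratic, the even formula reduces to the odd one.

*The components $U_j$.* If $j<k$, then $P_j$ is affine on the span, so $\mathcal L_kP_j=P_j(z_k)=\tau_j$. If $j\ge k$, then $\mathcal L_k$ annihilates $\varphi(S_j)-P_j$. Indeed, its polynomial part is divisible by $U_j^2$ and $U_j(z_{k-1})=0$, while $\chi_j$ and its derivatives vanish on $(-\infty,\mu_{j-1}/3]$. Thus $\mathcal L_kP_j=\mathcal L_k\varphi(S_j)=\tau_k$. In both cases $\mathcal L_kP_j=S_j(z_k)$, as required.

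*The components $V_j,W_j$.* For $j\le2$, the claim follows from the definitions of $v_2$ and $v_2^*$. Let $j\ge3$.

- If $j>k$, then $H_j(V)$ and $H_j(W)$ vanish on the span. The term containing $c_jV_{j-1}^2$ is annihilated, because $V_{j-1}(z_{k-1})=0$.
- If $j\le k$, then $S_{j-2}$ and $U_1$ are constant on the span, so $\mathcal L_k$ is the linearization at $z_{k-1}$. For $j=k$ this gives (17). For $j<k$ the functions are affine along $h_k$, and we obtain (18).

This proves the claim.

The operator to be inverted in computing $z_k$ is $F'(z_{k-1})$ for odd $k$ and the operator $A$ of (4) for even $k$. In the coordinates $U_1,V_1,W_1,U_2,\dots$ it is lower triangular. For $k\ge3$, its diagonal entry at $W_k$ is $m_k+B_kw_{k-1}$. It remains to make one of these entries vanish.

**Step 4. Breakdown.** Put $\lambda_2=1$ and $\lambda_k=\lambda_{k-1}B_k\mu_{k-1}/m_k$. By (8) and (15), the ratio $\lambda_k/\lambda_{k-1}$ is $\asymp1$ and equals $1+O(\mu_{k-1})$. Since $\sum\mu_k\le1$, we have $\lambda_k\asymp1$ for all $k\le n$. Substitute
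$$(v_k,v_k^*,w_k)=\lambda_k\mu_k\,(\hat v_k,\hat v_k^*,-\hat w_k),\qquad\vartheta_k=\frac{A_k\lambda_{k-1}\mu_{k-1}}{B_k\mu_k}.$$
Then $\vartheta_k\asymp1$ for $4\le k\le n_1$, and $\vartheta_k=0$ otherwise. Equations (17) and (18) give
$$\begin{aligned}(1+\lambda_k\hat v_{k-1})\hat v_k&=\hat v_{k-1}+\vartheta_k\hat v_{k-1}(2\hat v_{k-1}^*-\hat v_{k-1}),\\(1+\lambda_k\hat v_{k-1}^*)\hat v_k^*&=\hat v_{k-1}^*+\vartheta_k(\hat v_{k-1}^*)^2,\\(1-\lambda_k\hat w_{k-1})\hat w_k&=\hat w_{k-1}+\varepsilon\vartheta_k\hat v_{k-1}(\hat v_{k-1}-2\hat v_{k-1}^*).\end{aligned}\tag{19}$$

Let $\zeta=\hat v_2\asymp\varepsilon_0N$. Since
$$v_2=\frac N2\int\eta^2\phi'''(t)\,dt,\qquad v_2^*=\frac N2\int(\eta-t)^2\phi'''(t)\,dt,$$
we have $0<\hat v_2^*\le0.49\zeta$. While $\hat v_k$ and $\hat v_k^*$ lie in $(0,2\zeta]$, each step of (19) multiplies them by $1+O(\zeta)$. So there is an absolute $c>0$ such that both stay within $0.5\%$ of their initial values for $k\le n_1:=\lfloor c/\zeta\rfloor$. For these $k$,
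$$\hat v_k\ge\zeta/2,\qquad\hat v_k-2\hat v_k^*\ge\zeta/100.$$
Fix $\varepsilon_0$ so small that $n_1\ge6$. Then $\zeta\asymp N$ and $n_1\asymp1/N$, and $n_1<n$ if $C_1$ is large. All $v_k$ and $v_k^*$ with $k\ge2$ are positive, and $w_k^*\ge0$. So only the last leading factor in (19) can vanish.

Call $\varepsilon$ *regular* if $1-\lambda_k\hat w_{k-1}>0$ for $3\le k\le n$. The value $\varepsilon=0$ is regular. Suppose that $\varepsilon=1$ were regular. Then $\hat w_k\ge\hat w_{k-1}+c'\zeta^2$ for $4\le k\le n_1$, with an absolute $c'>0$. Hence $1/\hat w_{n_1}=O(1/N)$. For $k>n_1$,
$$0<\frac1{\hat w_k}=\frac1{\hat w_{k-1}}-\lambda_k.$$
This forces $n=O(1/N)$, with a constant independent of $C_1$. That is false for large $C_1$.

The regular values form a relatively open subset of $[0,1]$, so there is a least nonregular $\varepsilon>0$. For this $\varepsilon$, continuity shows that the first nonpositive factor $1-\lambda_k\hat w_{k-1}$ equals zero. Then $m_k+B_kw_{k-1}=0$. By Step 3, the method breaks down at the $k$th half-step at the latest. □

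For fixed $\gamma\ge0$ and $N>0$, let $\eta^*$ be the supremum of those $\eta$ for which (2) is well defined and converges to a solution whenever (C1), (C2), (C5) hold and $\overline{B(x_0,\alpha)}\subset\Omega$, in arbitrary Banach spaces.

**Corollary 1** *With $C$ as in Theorem 3,*
$$e^{-C/(N\alpha^2)}\le\frac{\beta-\eta^*}\alpha\le\min\Big\{\frac8{81}N\alpha^2,\ e^{-1/(8N\alpha^2)}\Big\}.$$
*If (C4) is added to these hypotheses, with $L>0$, then $\eta\le\beta-\alpha\,2^{-4/(3L\alpha^3)}$ is sufficient for convergence.*

*Proof* The lower bound is Theorem 3. If $\eta\le\beta-\alpha\kappa$, then (a) holds with $r=\alpha$. For $5\le1/\kappa\le432$, concavity of the logarithm gives $\kappa\le2^{-1/(54\kappa)}$. For $1/\kappa\ge432$, we have $16-1/(18\kappa)\le-1/(54\kappa)$. So $\eta\le\beta-\alpha\,2^{-1/(54\kappa)}$ always implies (a) or (b). Now use (3) and $\frac3{16}\ln2>\frac18$. □

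## 4 Numerical examples

Let $X=Y=\Omega=C[0,1]$ with the maximum norm, and consider the Hammerstein operator
$$F(x)(s)=x(s)-y(s)-\int_0^1k(s,t)H\big(x(t)\big)\,dt.$$
Here $y\in C[0,1]$, and $k$ is continuous with $\max_s\int_0^1|k(s,t)|\,dt=1$. We take $x_0=0$. In both examples $H(0)=H'(0)=0$, so $F'(x_0)=I$ and $\eta=\|y\|$.

**Example 1** Let $H(x)=|x|^3/3$. The operator has no third derivative at $x_0$, so Theorem 1 does not apply. Conditions (C2) and (C5) hold with $\gamma=0$ and $N=2$. Hence $\alpha=1$, $\beta=2/3$ and
$$g(r)+\psi(r)=\eta-r+\frac{43}{81}r^3.$$
With $r=0.8$, Theorem 2(a) gives convergence whenever $\|y\|\le0.528$. The same calculation covers the scalar equation in Section 1.

**Example 2** Let $H(x)=\frac12x^2+\frac1{10}(x-\sin x)$. We may take $\gamma=1$ and $N=L=0.1$. Then
$$\alpha=0.954451150\ldots,\qquad\beta=0.484471267\ldots,\qquad\frac1{18\kappa}=\frac4{L\alpha^3}>46.$$
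The resulting ranges of $\eta$ are listed in Table 1.

**Table 1 Admissible values of $\eta$ in Example 2**

| Criterion | Range of $\eta$ | Distance of the threshold from $\beta$ |
|---|---|---|
| Theorem 1 | requires $\eta<0.4826$ | more than $1.8\times10^{-3}$ |
| Theorem 2(a), $r=\alpha$ | $\eta\le0.4833$ suffices | less than $1.2\times10^{-3}$ |
| Theorem 2(b) | $\eta\le0.48447126$ suffices | less than $10^{-9}$ |

## 5 Conclusions

The fourth-order super-Halley method converges under a Lipschitz condition on $F''$ alone, with a criterion weaker than that of [8]. Its convergence threshold lies below the existence threshold $\beta$ by a relative amount that is exponentially small in $1/(N\alpha^2)$. This is sharp up to the constant in the exponent. When $F'''$ is Lipschitz, the gap is also at most exponentially small in $1/(L\alpha^3)$.

The operators in Theorem 3 use the $\ell_1$ norm, and their constant $L$ is not controlled. We have not determined whether a gap remains in Hilbert spaces, or when $L\alpha$ is small compared with $N$.
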